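# Risk bounds in sparse linear regression for priors that ignore the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a posterior distribution can exploit sparsity when its prior is chosen without looking at the design. With $d$ covariates, $s$ of which are relevant, best subset selection has an excess risk of order at most $\sigma^2 s\log(ed/s)/n$ on every design. For $s\ge2$, no prior achieves this. When the eigenvalues of the Gram matrix lie in $[1/\kappa,1]$, the best worst-case risk of a posterior mean is of order
$$\frac{\sigma^2}{n}\min\{d,\ s\log(e\kappa d/s)\}.$$
Over all designs it is $(1-1/s+o(1))\,\sigma^2d/n$. Thus sparsity saves the fraction $1/s$ of the risk of ordinary least squares, and no more. Lower bounds of the same kind hold for standardized covariates, for tempered posteriors, and for the truncated PAC-Bayesian estimator of Audibert and Catoni with an arbitrary prior.

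**Mathematics Subject Classification:** 62J05, 62C10, 62C20.

**Keywords:** Linear regression, Sparsity, PAC-Bayesian theorems, Localization, Gibbs posterior distributions, Lower bounds.

## Introduction

### The statistical task

Let $n\ge d\ge2$. We observe
$$Y_i=\langle\theta,\varphi(X_i)\rangle+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are independent standard Gaussian variables. Except in Section 4, the inputs are fixed. Their Gram matrix $Q=\frac1n\sum_i\varphi(X_i)\varphi(X_i)^T$ is positive definite, and the excess risk of a parameter $u\in\mathbb R^d$ is
$$\|u-\theta\|_Q^2=(u-\theta)^TQ(u-\theta).$$

A *prior* is a nonzero Borel measure $\pi$ on $\mathbb R^d$ such that $\int e^{-t|u|^2}\pi(du)<\infty$ for all $t>0$. It may be improper. For $0<\lambda\le1/(2\sigma^2)$, the associated posterior is
$$\hat\pi(du)\ \propto\ \exp\Big\{-\lambda\sum_{i=1}^n\big[Y_i-\langle u,\varphi(X_i)\rangle\big]^2\Big\}\,\pi(du).\tag{0.1}$$
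We call $\lambda=1/(2\sigma^2)$ the *Bayes case*. Let $\hat\theta$ be the mean of $\hat\pi$, and put
$$\mathcal R_\pi(\theta,Q)=\frac n{\sigma^2}\,\mathbb E\|\hat\theta-\theta\|_Q^2 .$$
Lebesgue measure gives ordinary least squares, for which $\mathcal R_\pi=d$. By convexity, a lower bound on $\mathcal R_\pi$ also applies to a parameter drawn from $\hat\pi$.

A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates, where $1\le s\le d$. For a class $\mathcal Q$ of Gram matrices, we want to minimize over $\pi$ the quantity
$$\mathcal R^*_\pi(s,\mathcal Q)=\sup\big\{\mathcal R_\pi(\theta,Q):\ Q\in\mathcal Q,\ \theta\text{ is $s$-sparse}\big\}.$$
The prior may depend on $n,d,s,\sigma,\lambda$ and $\mathcal Q$, but not on the particular $Q$. For $\kappa\ge1$, we consider
$$\mathcal Q_\kappa=\{Q:\ \kappa^{-1}I\preceq Q\preceq I\},\qquad 
\mathcal Q'_\kappa=\{Q:\ Q\succeq\kappa^{-1}I,\ \ Q_{jj}=1\text{ for all }j\}.$$
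The second class corresponds to standardized covariates. The unions over $\kappa$ are written $\mathcal Q_\infty$ and $\mathcal Q'_\infty$.

**Notation.** The Euclidean norm is $|\cdot|$, and $\hat\pi[g]$ is the integral of $g$ under $\hat\pi$. A set of indices used as a subscript denotes a subvector or a principal submatrix. The letters $c,C$ stand for positive numerical constants, which may change from line to line.

### Why this task matters

Audibert and Catoni [3, 4] showed that the uniform prior on a bounded convex model gives the rate $d/n$ for every input distribution. Their bound contains neither $\log n$ nor the smallest eigenvalue of $Q$. In [3, Section 1.3] they announce that the eigenvalue condition can also be dropped for sparse models, but their theorems treat a single convex model. The obvious way to carry this out is to use a sparsity prior in their estimator. We show that no prior will do.

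The question also concerns Bayesian practice. Spike-and-slab and continuous shrinkage priors are usually placed on the coefficients, without reference to the correlations between covariates. The known guarantees for such priors involve eigenvalue conditions or extra logarithms. One would like to know whether a better prior, or a better proof, could remove them.

### Outline and contributions

Section 1 surveys earlier work. Section 2 gives the optimal order of $\mathcal R^*_\pi$ for every $\kappa$. Section 3 gives its exact leading term over all designs, with a prior that attains it. Section 4 treats the setting and the estimator of [3]. The lower bounds rest on one inequality, stated in Section 5. Proofs are in Section 6.

The main finding is that a prior whose risk is bounded over all designs can save at most one degree of freedom in each group of $s$ coefficients.

## 1. Known results

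### 1.1. Estimators that use the design

Penalized least squares [5] and exponential weighting of least squares fits [13] have normalized risk at most $Cs\log(ed/s)$ on every design. This order is optimal: for $Q=I$, every estimator $\tilde\theta$ satisfies [5]
$$\sup_{\theta\ s\text{-sparse}}\ \frac n{\sigma^2}\,\mathbb E|\tilde\theta-\theta|^2\ \ge\ c\,s\log(ed/s).\tag{1.1}$$
Gao, van der Vaart and Zhou [9] obtain this rate for a Bayes posterior with no condition on $Q$. Their prior is built from the design.

### 1.2. Priors that ignore the design

Castillo, Schmidt-Hieber and van der Vaart [7] analyse priors with Laplace slabs under compatibility conditions. Dalalyan and Tsybakov [8] need no such condition, but their bound contains $\sum_j\log(1+|\theta_j|\sqrt{nd}/\sigma)$. In random design, the bound of Alquier and Lounici [2] contains $s\log n$. The localized bound of Alquier [1], as restated in [3, Theorem 1.3], contains the logarithm of the smallest eigenvalue.

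### 1.3. Lower bounds for classes of procedures

Zhang, Wainwright and Jordan [18] prove that coordinate-separable penalties can have local minima with slow prediction rates on correlated designs. Pathak and Ma [12] exhibit designs on which the Lasso is suboptimal. Yang [17] shows that consistent model selection is incompatible with the minimax rate. Our results assume no form of selection.

The idea that a prior may have to depend on the design appears in Robins and Ritov [11], in a semiparametric model. Ritov [14] discusses related issues for prediction without compatibility conditions.

### 1.4. What remains to be settled

Among these results, the optimal rate on all designs is reached only by priors that depend on $Q$, or by procedures not of the form (0.1). We know of no earlier lower bound separating all priors on the coefficients from (1.1).

## 2. The price of ill-conditioning

In this section, either $\mathcal Q=\mathcal Q_\kappa$ and $s\ge2$, or $\mathcal Q=\mathcal Q'_\kappa$ and $s\ge3$. The first result says that a substantial gain at $\theta=0$ has to be paid for elsewhere.

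**Theorem 2.1.** *Let $\kappa\ge C$ and $0<\lambda\le1/(2\sigma^2)$. If a prior satisfies $\mathcal R_\pi(0,Q)\le d/400$ for all $Q\in\mathcal Q$, then*
$$\mathcal R_\pi(\theta,Q)\ge c\,s\log\kappa$$
*for some $Q\in\mathcal Q$ and some $s$-sparse $\theta$ with $|\theta|^2\le s\kappa\log\kappa/(2\lambda n)$.*

*Proof.* See Section 6.4. ∎

This determines the optimal rate.

**Theorem 2.2.** *Let $\kappa\ge1$. For every $0<\lambda\le1/(2\sigma^2)$ and every prior,*
$$\mathcal R^*_\pi(s,\mathcal Q)\ \ge\ c\min\{d,\ s\log(e\kappa d/s)\}.$$
*In the Bayes case, there is a prior such that*
$$\mathcal R^*_\pi(s,\mathcal Q)\ \le\ \min\{d,\ 32\,s\log(ed/s)+2s\log\kappa\}.$$

*Proof.* See Section 6.4. ∎

**Remark 2.1.** Take $s=d$ in Theorem 2.1. A prior that gains a large constant factor over least squares at the origin, throughout $\mathcal Q_\kappa$, loses a factor of order $\log\kappa$ somewhere else.

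**Remark 2.2.** Bounding the parameter does not remove the difficulty. If $\kappa=(2\lambda n/s)^{1/2}\ge C$, the vector in Theorem 2.1 lies in the unit ball. The worst-case risk on that ball is therefore at least $c\min\{d,s\log(\lambda n/s)\}$. In particular, the factor $\log n$ in bounds such as that of [8] cannot be removed by changing the prior.

**Remark 2.3.** Some restriction on $\lambda$ is needed, since the limit $\lambda\to\infty$ can give best subset selection. Priors fitted to the data are not covered either.

## 3. The exact price over all designs

**Theorem 3.1.** *Consider the Bayes case.*

1. *If $\mathcal R^*_\pi(s,\mathcal Q_\infty)<\infty$, then*
$$\sup_{0<t\le1}\mathcal R_\pi(0,tI)\ \ge\ d-\lceil d/s\rceil .$$
2. *Let $a=(1-1/d)/s$ and $\pi(du)=\prod_{j=1}^d|u_j|^{-a}\,du$. For every $Q\succ0$, we have $\mathcal R_\pi(0,Q)=d-(d-1)/s$. Moreover, for every $s$-sparse $\theta$,*
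$$\mathcal R_\pi(\theta,Q)\ \le\ d-d/s+10\sqrt{d\log(6d)} .$$
3. *For $s\ge3$, every prior satisfies $\mathcal R^*_\pi(s,\mathcal Q'_\infty)\ge(s-2)\lfloor d/s\rfloor$.*

*Consequently, uniformly in $1\le s\le d$,*
$$\inf_\pi\mathcal R^*_\pi(s,\mathcal Q_\infty)=\Big(1-\frac1s\Big)d+O\big(\sqrt{d\log d}\big).$$

*Proof.* See Section 6.5. ∎

With two relevant covariates, best subset selection has risk of order $\log d$, while the best prior has risk about $d/2$. Under the hypothesis of the first assertion, this large risk already occurs at $\theta=0$ on orthogonal designs.

**Remark 3.1.** The case $s=d$ concerns the Stein effect. For $d\ge3$, Stein's prior $\|u\|_Q^{2-d}\,du$ has risk at most $d$ everywhere [15], and risk $2$ at the origin. It depends on $Q$. A prior that does not, and whose risk is bounded by any finite constant, cannot keep the risk at the origin uniformly below $d-1$.

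The obstruction is not caused by rare samples or by the tails of the posterior.

**Theorem 3.2.** *Consider the Bayes case with $d\ge6$. Suppose that for every $Q\succ0$ and every $2$-sparse $\theta$,*
$$\mathbb E\,\hat\pi\big\{u:\ \|u-\theta\|_Q^2\le r^2\sigma^2/n\big\}\ge\tfrac12 .$$
*Then $r^2\ge cd$.*

*Proof.* See Section 6.6. ∎

## 4. Consequences for PAC-Bayesian truncation

We now use the random design setting of [3]. Let the input space and the parameter set $\Theta$ both be the unit ball of $\mathbb R^d$, with $\varphi(x)=x$. Let $\mathcal P_s$ be the set of distributions under which $Y=\langle\theta,X\rangle$ for some $s$-sparse $\theta\in\Theta$. The excess risk is $\bar R(u)=\mathbb E\langle u-\theta,X\rangle^2$. These distributions are noiseless, so they satisfy the hypotheses of [3, Theorem 4.1] with $H=2$ and any variance bound.

The logarithm is removed in [3] by Condition C, which requires that for all $0<\alpha<\beta$,
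$$\log\frac{\int e^{-\alpha\bar R}\,d\pi}{\int e^{-\beta\bar R}\,d\pi}\ \le\ D\log\frac{G\beta}{\alpha}.\tag{4.1}$$
By [3, Lemma 5.3], the uniform prior satisfies it on $\mathcal P_d$ with $D=d/2$. Sparsity improves this very little.

**Theorem 4.1.** *Let $s\ge2$. If a prior satisfies (4.1) for all $P\in\mathcal P_s$, with the same finite constants $D$ and $G$, then $D\ge(d-\lceil d/s\rceil)/2$.*

*Proof.* See Section 6.6. ∎

The limitation affects the estimator as well as its analysis. Put $\psi(x)=-\log(1-x+x^2/2)$ and
$$W_i(u,u')=\lambda\big\{[Y_i-\langle u,X_i\rangle]^2-[Y_i-\langle u',X_i\rangle]^2\big\}.$$
The estimator of [3, Section 4] is a draw $\hat u$ from the distribution proportional to $e^{-\hat{\mathcal E}}\pi$, where
$$\hat{\mathcal E}(u)=\log\int\exp\Big\{\sum_{i=1}^n\psi\big(W_i(u,u')\big)\Big\}\pi(du').$$

**Theorem 4.2.** *Let $s\ge2$, $n\ge C$, $n^{1/4}\ge sd\log n$ and $\lambda\ge n^{-1/2}$. For every probability measure $\pi$ on $\Theta$, there is $P\in\mathcal P_s$ such that*
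$$\mathbb E\bar R(\hat u)\ \ge\ c\,\frac{\min\{d,\ s\log n\}}{\lambda n}.$$

*Proof.* See Section 6.7. ∎

The value of $\lambda$ prescribed in [3] does not depend on $n$ or $d$. With that value, the sparse rate is lost when $\log n$ is large compared with $\log d$. By contrast, the empirical risk minimizer over the $s$-sparse vectors of $\Theta$ has expected excess risk at most $Cs\log(ed/s)/n$ on $\mathcal P_s$. This follows from [3, Theorem 1.4] and a union bound over supports.

## 5. A generic lower bound on localized complexity

### 5.1. Notation and setting

Fix $\tau\in[0,1]$ and a prior $\pi$, and let $\xi$ be a standard Gaussian vector. For $\theta\in\mathbb R^d$ and $A\succ0$, set
$$x=A^{1/2}(u-\theta),\qquad U=\tfrac12|x|^2-\tau\langle\xi,x\rangle,\qquad \hat\pi\propto e^{-U}\pi .$$
For $A=2\lambda nQ$ and $\tau^2=2\lambda\sigma^2$, this random measure has the same law as (0.1). The value $\tau=0$ corresponds to noiseless data.

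We use two measures of complexity,
$$\mathcal I(\theta,A)=-\mathbb E\log\int e^{-U}d\pi,\qquad J(\theta,A)=-\log\int e^{-|x|^2/2}\,d\pi .$$
They coincide when $\tau=0$. We also need the moments
$$m_j=\mathbb E\big(\hat\pi[x_j]^2\big),\qquad V_j=\mathbb E\,\mathrm{Var}_{\hat\pi}(x_j),\qquad M_B=\sum_{j\in B}(m_j+V_j).$$
Write $m=\sum_jm_j$, $V=\sum_jV_j$ and $M=m+V$. In the regression model, $m=\tau^2\mathcal R_\pi$.

All these quantities are invariant under *dilation by $r>0$*. This replaces $\pi$ by its image under $u\mapsto ru$, and $(\theta,A)$ by $(r\theta,A/r^2)$.

Split the coordinates into $p=\lceil d/s\rceil$ blocks, all of size $s$ except possibly the last. Fix $h\ge4$. We consider two cases, each with a class $\mathcal A$ of block-diagonal matrices, a path $(A(t))_{1\le t\le h}$ in $\mathcal A$, and a number $d'$.

- **Case I** ($s\ge2$). The class is defined by $I\preceq A\preceq hI$. We take $A(t)=tI$ and $d'=d-p$.
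- **Case II** ($s\ge3$). The class is defined by $A\succeq I$ and $A_{jj}=h^2$ for all $j$. The blocks of $A(t)$ are $(h^2-t)\mathbf 1\mathbf 1^T+tI$, and $d'=(s-2)\lfloor d/s\rfloor$.

In both cases $d'\ge d/6$ and $p\le2d/s$.

Let $\bar M$ be the supremum of $M_B(\theta,A)$ over $A\in\mathcal A$, blocks $B$, and vectors $\theta$ supported in $B$ with $|\theta|^2\le s\log h$. Finally, let
$$\bar\Delta=\sup_{1\le t\le h}\big[m+(1-\tau^2)V\big]\big(0,A(t)\big).$$

### 5.2. The bound

**Theorem 5.1.** *In both cases, for every $0<\delta<1$,*
$$\mathcal I\big(0,A(h)\big)-\mathcal I\big(0,A(1)\big)\ \ge\ (1-\delta)\frac{d'}2\log\frac h4-2d-\frac{67\,p\bar M}\delta .$$

*Proof.* See Section 6.3. ∎

The next lemma relates both sides to the risk.

**Lemma 5.2.** *We have*
$$\mathcal I(0,A(h))-\mathcal I(0,A(1))\le\tfrac12\bar\Delta\log h.$$
*Moreover, if $\tau>0$ and $\mathcal R=m/\tau^2$, then for every $(\theta,A)$ and every block $B$,*
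$$M_B\le2\mathcal R+s,\qquad m+(1-\tau^2)V\le\max\{\mathcal R,\sqrt{d\mathcal R}\}.\tag{5.1}$$

*Proof.* See Section 6.2. ∎

Together, these results give
$$\bar\Delta\log h\ \ge\ (1-\delta)\,d'\log\frac h4-4d-\frac{134\,p\bar M}{\delta}.\tag{5.2}$$
For $\delta=1/2$, this implies
$$\frac{\bar\Delta}d\ \ge\ \frac1{12}-\frac{5+536\,\bar M/s}{\log h}.\tag{5.3}$$

## 6. Proofs

### 6.1. Main ideas

Consider one block of $s$ covariates. If they are nearly collinear in one direction, the likelihood is concentrated on a needle of length $1$ and width $h^{-1/2}$. Place the true parameter on a needle through the origin. The posterior can find it only if the prior mass of that part of the needle is not much smaller than the mass of the ball of radius $h^{-1/2}$ around the origin.

There are about $h^{(s-1)/2}$ needles through the origin whose outer parts are disjoint. A prior that ignores the design must give this much mass to each of them. Seen from the origin, it therefore has dimension at least $s-1$. We call such a configuration a *bush*, after Bourgain's argument for the Kakeya problem [6]. Comparisons of a measure along thin convex sets also appear in the theory of doubling measures [10].

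The dimensions of the blocks add up, because the data on the other blocks only change the prior of the block under consideration. The total dimension is then converted into risk by differentiating $\mathcal I$. For $\tau=1$, this last step is a form of Verdú's identity for mismatched estimation [16].

### 6.2. Proof of Lemma 5.2

We first check integrability. The inequalities $|x|^2/4-|\xi|^2\le U\le|x|^2+|\xi|^2/2$ and Jensen's inequality give
$$\tfrac18\hat\pi[|x|^2]\ \le\ \log\hat\pi\big[e^{|x|^2/8}\big]\ \le\ \tfrac32|\xi|^2+\log\frac{\int e^{-|x|^2/8}d\pi}{\int e^{-|x|^2}d\pi}.$$
The last term is locally bounded in $A$. This justifies the differentiations and integrations by parts below.

Since $\partial\hat\pi[x_j]/\partial\xi_j=\tau\,\mathrm{Var}_{\hat\pi}(x_j)$, Gaussian integration by parts gives
$$\mathbb E\big(\xi_j\,\hat\pi[x_j]\big)=\tau V_j .\tag{6.1}$$
By the Cauchy–Schwarz inequality, $\sum_{j\in B}V_j\le\sqrt{|B|\mathcal R}$ for any set $B$ of coordinates. Hence, for a block,
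$$M_B\le\mathcal R+\sqrt{s\mathcal R}\le2\mathcal R+s.$$
Likewise, $m+(1-\tau^2)V\le\tau^2\mathcal R+(1-\tau^2)\sqrt{d\mathcal R}$. This proves (5.1).

The matrices $A(t)$ have a common orthonormal eigenbasis. Each eigenvalue $a_j(t)$ either equals $t$ or is nonincreasing, so $ta_j'/a_j\le1$. Working in this basis leaves $m$ and $V$ unchanged, and (6.1) gives
$$\frac d{dt}\mathcal I(0,A(t))=\sum_j\frac{a_j'}{2a_j}\,\mathbb E\hat\pi\big[x_j^2-\tau\xi_jx_j\big]=\sum_j\frac{a_j'}{2a_j}\big[m_j+(1-\tau^2)V_j\big]\le\frac{\bar\Delta}{2t}.$$
Integrating over $[1,h]$ completes the proof. ∎

### 6.3. Proof of Theorem 5.1

#### 6.3.1. One block

Let $A_-,A_+$ be positive definite $k\times k$ matrices. A *bush of size $N$* between them is a family of vectors $b_i\in\mathbb R^k$ and matrices $A_i\succ0$, $1\le i\le N$, such that
$$A_-\preceq3A_i,\qquad A_i\preceq3A_+,\qquad \|b_i\|_{A_i}^2\le8,$$
and such that the ellipsoids $\{u:\|u-b_i\|_{A_i}\le1\}$ are pairwise disjoint.

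**Lemma 6.1.** *Given a bush and $0<\delta<1$, let $\rho^2=\delta\log(N)/32$. Every prior on $\mathbb R^k$ satisfies*
$$\mathcal I(0,A_+)-\mathcal I(0,A_-)\ge(1-\delta)\log N-2k-3M(0,A_+)-\frac{64}{\delta N}\sum_{i=1}^NM(\rho b_i,A_i).$$

*Proof.* We use two comparisons, valid for all $\theta$, $A$ and $\alpha>0$:
$$J(\theta,2\alpha A)-\alpha M(\theta,A)-\frac k2\ \le\ \mathcal I(\theta,A)\ \le\ J(\theta,A).\tag{6.2}$$
The right one holds because $\log\int e^{-U}d\pi$ is convex in $\xi$. For the left one, $U\ge-|\xi|^2/2$ and Jensen's inequality give
$$\frac{\int e^{-\alpha|x|^2}d\pi}{\int e^{-U}d\pi}=\hat\pi\big[e^{U-\alpha|x|^2}\big]\ge\exp\big\{-|\xi|^2/2-\alpha\hat\pi[|x|^2]\big\}.$$
It remains to take logarithms and expectations.

Set $\alpha=64/\delta$ and $q_i(u)=\|u-\rho b_i\|_{A_i}^2$. The definition of a bush implies
$$\tfrac12q_i(u)\le3\|u\|_{A_+}^2+8\rho^2,\qquad \tfrac12\|u\|_{A_-}^2\le3q_i(u)+24\rho^2 .\tag{6.3}$$
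By (6.2) and the first inequality in (6.3), for each $i$,
$$\begin{aligned}
\mathcal I(0,A_+)+3M(0,A_+)+k/2&\ge J(0,6A_+)\\
&\ge J(\rho b_i,A_i)-8\rho^2\\
&\ge J(\rho b_i,2\alpha A_i)-\alpha M(\rho b_i,A_i)-k/2-8\rho^2 .
\end{aligned}\tag{6.4}$$

By disjointness, for any $u$ at most one index satisfies $q_i(u)\le\rho^2$. Since $\alpha\rho^2/2=\log N$, it follows that $\sum_ie^{-\alpha q_i(u)/2}\le2$. As $\alpha/2\ge3$, the second inequality in (6.3) then yields
$$\sum_{i=1}^Ne^{-\alpha q_i(u)}\le2\exp\big\{24\rho^2-\|u\|_{A_-}^2/2\big\}.$$
Integrating and using the concavity of the logarithm, we obtain
$$\frac1N\sum_{i=1}^NJ(\rho b_i,2\alpha A_i)\ \ge\ \log\frac N2-24\rho^2+J(0,A_-).$$
Average (6.4) over $i$ and insert this bound. The lemma follows from $J(0,A_-)\ge\mathcal I(0,A_-)$, $32\rho^2=\delta\log N$ and $k+\log2\le2k$. ∎

#### 6.3.2. Construction of the bushes

On a block of size $k$, let $A_-$ and $A_+$ be the corresponding blocks of $A(1)$ and $A(h)$.

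A Euclidean space of dimension $l$ contains $\lceil(h/4)^{(l-1)/2}\rceil$ unit vectors with pairwise angles greater than $2h^{-1/2}$. Indeed, the caps of that angular radius around a maximal such family cover the sphere, and each has normalized area at most $\sin^{l-1}(2h^{-1/2})$.

For a unit vector $w$, put
$$K_w=ww^T+h(I-ww^T).$$
If $\|u-2w\|_{K_w}\le1$, then $\langle u,w\rangle\ge1$, and the component of $u$ orthogonal to $w$ has norm at most $h^{-1/2}$. So the angle between $u$ and $w$ is at most $h^{-1/2}$. For the separated vectors above, these ellipsoids are therefore disjoint.

*Case I.* Take $l=k$, $b=2w$ and the matrices $K_w$. Since $I\preceq K_w\preceq hI$ and $\|2w\|_{K_w}^2=4$, they form a bush.

*Case II.* On a block of size $s$, take the vectors $w$ orthogonal to $\mathbf 1$, so that $l=s-1$. Let $\gamma^2=h^2-h$, and note that $\gamma^2\ge3h^2/4$. Define
$$g_j=\big[\gamma^2+(h-1)w_j^2\big]^{1/2},\qquad A_w=gg^T+K_w,\qquad b=2w .$$
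The diagonal entries of $A_w$ equal $h^2$, and $A_w\succeq K_w\succeq I$. In particular, the ellipsoids remain disjoint.

Write $g=\gamma\mathbf 1+\eta$. Then $0\le\eta_j\le hw_j^2/(2\gamma)$, so $|\eta|^2\le1/3$. Consequently,
$$A_w\preceq2\gamma^2\mathbf 1\mathbf 1^T+(h+1)I\preceq3A_+,$$
$$A_-\preceq\tfrac43\gamma^2\mathbf 1\mathbf 1^T+I\preceq\tfrac83gg^T+2I\preceq3A_w .$$
Also $\|2w\|_{A_w}^2=4(\langle\eta,w\rangle^2+1)\le8$. We again have a bush.

On a last block of size less than $s$, use the bush of size one with $b_1=0$ and $A_1=A_+$. This is allowed because $A_-\preceq3A_+$.

In both cases, the sizes of the $p$ bushes satisfy
$$\sum_{j=1}^p\log N_j\ge\frac{d'}2\log\frac h4 .\tag{6.5}$$
Moreover $N_j\le h^s$, so the vectors in Lemma 6.1 satisfy $|\rho b_i|^2\le s\log h$.

#### 6.3.3. Adding the blocks

Let $A^{(j)}$ agree with $A(h)$ on the first $j$ blocks and with $A(1)$ on the others. Fix $j$, call the $j$-th block $B$, and condition on $\xi_{B^c}$.

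Suppose that $\theta$ is supported in $B$, and that $A$ is block-diagonal and agrees with $A^{(j)}$ outside $B$. Then
$$U=U_B(u_B)+U_{B^c}(u_{B^c}),$$
where the second term depends on neither $\theta_B$, $A_B$ nor $\xi_B$.

Let $\nu$ be the image of $e^{-U_{B^c}}\pi$ under $u\mapsto u_B$. It is a prior on $\mathbb R^B$. Its normalizing integral is $\int e^{-U}d\pi$, and its posterior is the $B$-marginal of $\hat\pi$.

Apply Lemma 6.1 to $\nu$ and integrate over $\xi_{B^c}$. All the full matrices involved belong to $\mathcal A$, so
$$\mathcal I(0,A^{(j)})-\mathcal I(0,A^{(j-1)})\ge(1-\delta)\log N_j-2|B|-67\bar M/\delta .$$
Summing over $j$ and using (6.5) proves the theorem. ∎

### 6.4. Proofs of Theorems 2.1 and 2.2

*Theorem 2.1.* Dilate by $(2\lambda n/\kappa)^{1/2}$, so that $A=\kappa Q$. For $\mathcal Q_\kappa$, use Case I with $h=\kappa$. For $\mathcal Q'_\kappa$, use Case II with $h=\sqrt\kappa$.

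Let $R$ be the supremum of $\mathcal R_\pi(\theta,Q)$ over the pairs allowed in the conclusion. By (5.1) and the hypothesis, $\bar M\le2R+s$ and $\bar\Delta\le d/20$. Inequality (5.3) gives
$$541+1072\,R/s\ \ge\ (\log h)/30 .$$
Hence $R\ge cs\log\kappa$ when $\kappa\ge C$. ∎

*Lower bound in Theorem 2.2.* Both classes contain $I$, so (1.1) applies. This suffices when $\kappa\le C$. Otherwise, Theorem 2.1 also gives $\mathcal R_\pi^*\ge c\min\{d,s\log\kappa\}$. The larger of these two bounds has the announced order. ∎

*Upper bound in Theorem 2.2.* Lebesgue measure gives $d$. For the other term we use a standard model selection argument. Let $\pi$ be the sum, over the sets $S$ of size $s$, of Lebesgue measure on $\mathbb R^S$.

Put $A=nQ/\sigma^2$ and $y=A^{1/2}\theta+\xi$. Let $\Pi_S$ be the orthogonal projection onto $A^{1/2}\mathbb R^S$. Then
$$A^{1/2}\hat\theta=\sum_Sp_S\,\Pi_Sy,\qquad p_S\propto\det(Q_S)^{-1/2}e^{-|y-\Pi_Sy|^2/2}.$$
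In both classes $\kappa^{-s}\le\det Q_S\le1$, by Hadamard's inequality for the upper bound. Fix $S^*$ of size $s$ containing the support of $\theta$. From $p_S\le p_S/p_{S^*}$ and $|y-\Pi_{S^*}y|\le|\xi|$, we get
$$|y-\Pi_Sy|^2\le|\xi|^2+s\log\kappa+2\log(1/p_S).$$

The vector $z_S=\Pi_Sy-A^{1/2}\theta$ lies in the range of $\Pi_{S\cup S^*}$. Therefore
$$|y-\Pi_Sy|^2=|\xi-z_S|^2\ge|\xi|^2+\tfrac12|z_S|^2-2|\Pi_{S\cup S^*}\xi|^2 .$$
Let $\ell=\log\binom ds$. The entropy of $(p_S)$ is at most $\ell$, so
$$\sum_Sp_S|z_S|^2\le2s\log\kappa+4\ell+4\max_S|\Pi_{S\cup S^*}\xi|^2 .$$
Since $\mathbb E\exp(|\Pi_{S\cup S^*}\xi|^2/4)\le2^s$, the expected maximum is at most $4\ell+4s\log2$. We conclude by convexity and $\ell\le s\log(ed/s)$. ∎

Weighting the components of this prior by $\det(Q_S)^{1/2}$ removes the term $2s\log\kappa$. These determinants are thus all that the prior needs to know about the design.

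### 6.5. Proof of Theorem 3.1

*Assertions 1 and 3.* The first is trivial for $s=1$. Otherwise we may assume $\mathcal R^*_\pi<\infty$. Apply the dilation of Section 6.4, with Case I for assertion 1 and Case II for assertion 3.

By (5.1), $\bar M\le2\mathcal R^*_\pi+s$ for every $h$. Since $\tau=1$, the quantity $\bar\Delta$ is the supremum of the risk at the origin along the path $A(t)$. In Case I this path consists of designs $Q=t'I$ with $0<t'\le1$. Divide (5.2) by $\log h$, let $h\to\infty$, and then let $\delta\to0$. This gives the lower bound $d'$ in both cases.

*Assertion 2.* Put $z=u-\theta$ and regard $U$ as a function of $z$. By (6.1) with $\tau=1$,
$$\mathcal R_\pi(\theta,Q)=m=\mathbb E\hat\pi\big[|x|^2-\langle\xi,x\rangle\big]=\sum_{j=1}^d\mathbb E\hat\pi\big[z_j\,\partial_jU\big].\tag{6.6}$$
The derivative of $z_j|z_j|^{-a}$ is $(1-a)|z_j|^{-a}$. Integration by parts therefore gives
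$$\hat\pi[z_j\,\partial_jU]=1-a\qquad\text{whenever }\theta_j=0.\tag{6.7}$$
In particular, $\mathcal R_\pi(0,Q)=(1-a)d=d-(d-1)/s$.

Now let $S$ be a set of size $s$ containing the support of $\theta$. For $j\notin S$, use the representation
$$|z_j|^{-a}\propto\int_0^\infty e^{-\omega_jz_j^2/2}\,\omega_j^{a/2-1}\,d\omega_j,$$
and set $\omega_j=0$ for $j\in S$. This extends $\hat\pi$ to a joint law of $(z,\omega)$. Given $\omega$, the law of $z$ is a Gaussian reweighted by $\prod_{j\in S}|\theta_j+z_j|^{-a}$. That Gaussian has precision $\Lambda=A+\mathrm{diag}(\omega)$ and mean $\mu=\Lambda^{-1}A^{1/2}\xi$.

Let $\Sigma=(\Lambda^{-1})_S$ and define
$$\beta=\Sigma^{-1/2}\mu_S,\qquad\zeta=\Sigma^{-1/2}(z_S-\mu_S).$$
The Mahalanobis norm decreases under marginalization, and $\Lambda\succeq A$. Hence
$$|\beta|^2\le\mu^T\Lambda\mu\le|\xi|^2.$$

The reweighting does not affect the conditional law of $z_{S^c}$ given $(z_S,\omega)$. Under this law, $\nabla_SU=[\Lambda(z-\mu)]_S$ has mean $\Sigma^{-1}(z_S-\mu_S)$. It follows that
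$$\sum_{j\in S}\hat\pi[z_j\,\partial_jU]=\hat\pi\big[|\zeta|^2+\langle\beta,\zeta\rangle\big].$$

Given $(\xi,\omega)$, the vector $\beta$ is fixed, and $\zeta$ has a density of the form treated in Lemma A.1. Put $L=\log(6d)$. That lemma, together with (6.6) and (6.7), gives
$$\mathcal R_\pi(\theta,Q)\le(1-a)(d-s)+s+7\sqrt{dL}+\sqrt d\,\big(1+\sqrt{2L}\big).$$
Finally, $(1-a)(d-s)+s\le d-d/s+2$. For $d\ge2$, the whole expression is at most $d-d/s+10\sqrt{dL}$. ∎

### 6.6. Proofs of Theorems 4.1 and 3.2

*Theorem 4.1.* Every positive definite matrix is a multiple of the Gram matrix of a distribution on the unit ball. The hypothesis therefore gives
$$J(\theta,tA)-J(\theta,A)\le D\log(Gt)\tag{6.8}$$
for all $t>1$, all $A\succ0$ and all $s$-sparse $\theta$ in the unit ball. This is the only property we use.

Take $\tau=0$. By Jensen's inequality,
$$\tfrac14M(\theta,A)\le\log\hat\pi\big[e^{|x|^2/4}\big]=J(\theta,A)-J(\theta,A/2)\le D\log(2G).$$
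Dilate by $\sqrt{s\log h}$ and apply Theorem 5.1 in Case I. We obtain
$$D\log(Gh)\ge(1-\delta)\frac{d-p}2\log\frac h4-2d-\frac{268\,pD\log(2G)}\delta .$$
Divide by $\log h$, let $h\to\infty$, and then let $\delta\to0$. ∎

*Theorem 3.2.* Fix $(\theta,A)$ with $\theta$ being $2$-sparse, and let $E(t)=\{u:\|u-\theta\|_A\le t\}$. Since $\mathbb P(|\xi|^2>4d)<1/4$, some realization of $\xi$ satisfies both $|\xi|\le2\sqrt d$ and $\hat\pi(E(r))\ge1/4$.

We have $-U\le r|\xi|$ on $E(r)$ and $-U\ge-2r^2-2r|\xi|$ on $E(2r)$. Hence
$$\pi(E(2r))\le e^\Gamma\pi(E(r)),\qquad\Gamma=\log4+2r^2+6r\sqrt d .$$
Because $A$ can be rescaled, $\pi(E(2t))\le e^\Gamma\pi(E(t))$ for every $t>0$. The formula
$$e^{-J(\theta,A)}=\int_0^\infty\pi(E(t))\,te^{-t^2/2}\,dt$$
then gives $J(\theta,4A)-J(\theta,A)\le\Gamma$.

By iteration, (6.8) holds with $D=\Gamma/\log4$ and $G=4$. The preceding proof, with $s=2$, shows that $\Gamma\ge\lfloor d/2\rfloor\log2$. For $d\ge6$, this implies $r^2\ge cd$. ∎

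### 6.7. Proof of Theorem 4.2

Put $h=n^{1/4}$ and $r^2=s\log h$. The hypothesis on $n$ reads $4r^2dh\le\sqrt n$.

Apply (5.3) in Case I, with $\tau=0$, to the prior dilated by $r$. For $n\ge C$, either $\bar\Delta\ge d/20$ or $\bar M\ge cs\log h$. Both quantities are bounded by the supremum of $M$ over the pairs involved. So there are an $s$-sparse $\theta\in\Theta$ and a matrix $A$ with $I\preceq A\preceq hI$ such that, for the dilated prior,
$$M(r\theta,A)\ge c\min\{d,s\log n\}.\tag{6.9}$$

Let $X$ be uniform on the $d$ columns of $\big(r^2d/(2\lambda n)\big)^{1/2}A^{1/2}$, and let $Y=\langle\theta,X\rangle$. Then
$$|X|^2\le\frac{r^2dh}{2\lambda n}\le\frac1{8\lambda\sqrt n}\le1,$$
so this distribution belongs to $\mathcal P_s$. For $u,u'\in\Theta$,
$$\lambda n\bar R(u)=\tfrac12\|ru-r\theta\|_A^2\le2r^2h,\qquad|W_i(u,u')|\le\frac{2r^2dh}n\le\frac1{2\sqrt n}.$$

Let $n_j$ be the number of occurrences of the $j$-th column in the sample. By Chebyshev's inequality and a union bound, with probability at least $3/4$,
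$$\max_j|dn_j/n-1|\le2d/\sqrt n.$$
On this event, for all $u\in\Theta$,
$$\Big|\lambda\sum_i[Y_i-\langle u,X_i\rangle]^2-\lambda n\bar R(u)\Big|\le\frac{2d}{\sqrt n}\,2r^2h\le1 .$$
Since $|\psi(x)-x|\le x^2/2$, the sum $\sum_i\psi(W_i(u,u'))$ is then within $3$ of $\lambda n[\bar R(u)-\bar R(u')]$. Thus $\hat{\mathcal E}$ is within $3$ of $\lambda n\bar R$ plus a constant.

On the same event, the conditional law of $\hat u$ therefore dominates $e^{-6}$ times the probability measure proportional to $e^{-\lambda n\bar R}\pi$. Under that measure, $\bar R$ has mean $M(r\theta,A)/(2\lambda n)$. We conclude that
$$\mathbb E\bar R(\hat u)\ge\frac34\,e^{-6}\,\frac{M(r\theta,A)}{2\lambda n},$$
and (6.9) finishes the proof. ∎

## Appendix A. Moments of a reweighted Gaussian vector

**Lemma A.1.** *Let $a=(1-1/d)/s$ and $L=\log(6d)$. Let $\zeta\in\mathbb R^s$ have density proportional to $e^{-|\zeta|^2/2}F(\zeta)$, where*
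$$F(\zeta)=\prod_{j=1}^s|b_j+\langle w_j,\zeta\rangle|^{-a},$$
*the $b_j$ are real numbers and the $w_j$ are unit vectors. Then*
$$|\mathbb E\zeta|\le1+\sqrt{2L},\qquad\mathbb E|\zeta|^2\le s+7\sqrt{dL}.$$

*Proof.* Put $q=as=1-1/d$. Let $Z$ be a real Gaussian variable with mean $b$ and variance in $[1,2]$, and let $r=(1+|b|)/2$. On $[-r,r]$, its density is at most $(2\pi)^{-1/2}e^{-(r-1)_+^2/4}\le1/r$. Splitting at $|Z|=r$ gives
$$\mathbb E|Z|^{-q}\le(1+2d)\,r^{-q}\le6d\,(1+|b|)^{-q}.$$

Let $g$ be a standard Gaussian vector in $\mathbb R^s$. Jensen's inequality gives $\mathbb EF(g)\ge\prod_j(1+|b_j|)^{-a}$. For $t\in\mathbb R^s$ and $1\le v\le\sqrt2$, Hölder's inequality gives
$$\mathbb EF(t+vg)\le6d\prod_j\big(1+|b_j+\langle w_j,t\rangle|\big)^{-a}\le6d\,(1+|t|)\,\mathbb EF(g).$$
By a change of Gaussian measure, for $0<\gamma\le1/2$,
$$\mathbb Ee^{\langle t,\zeta\rangle}\le6d\,(1+|t|)\,e^{|t|^2/2},\qquad\mathbb Ee^{\gamma|\zeta|^2/2}\le6d\,(1-\gamma)^{-s/2}.$$

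Apply Jensen's inequality to the first bound, with $t$ of norm $\sqrt{2L}$ in the direction of $\mathbb E\zeta$. This gives the first claim. The second bound and $-\log(1-\gamma)\le\gamma+\gamma^2$ give
$$\mathbb E|\zeta|^2\le s(1+\gamma)+2L/\gamma.$$
The choice $\gamma=\frac13\sqrt{L/d}\le\frac12$ gives the second claim. ∎
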